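# When Is a Bin of Random Curves an I.I.D. Sample? The Limiting Likelihood Ratio and the Threshold Hd = 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Mean Marginal Likelihood is computed by pooling the values taken by random curves in a short time bin and passing them to a density estimator designed for independent data. We ask whether any statistic can tell such a bin from an i.i.d. sample. For an arbitrary process, we identify the limit laws of the likelihood ratio, which gives the exact asymptotic total variation distance and a criterion for contiguity. For nondegenerate $d$-dimensional curves of roughness $H$, the answer changes at $Hd=2$. Below this value, a shrinking bin of sparsely observed curves is always asymptotically i.i.d., however many curves appear in it twice. This covers scalar curves with $H=1$ and Brownian curves up to dimension three. From this value on, wide bins can be detected. We deduce exactly when every consistent density estimator remains consistent on the bins.

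*Keywords:* density estimation, functional data analysis, contiguity, Poisson cluster process

## 1. Introduction

Functional data are often recorded at a few random times per curve. A common way of studying their distribution at time $t$ is to pool the observations made near $t$ and to treat them as independent. For kernel smoothers, this is justified by variance computations (Hart, 1996; Lin and Carroll, 2000).

Rommel et al. (2021) go further. To compute their Mean Marginal Likelihood (MML), they apply an arbitrary density estimator to each time bin. Their Theorem 1 states that uniform consistency on i.i.d. samples implies consistency on the bins (we refer to their preprint throughout). With $m$ curves and bins of width $b$, the argument is that no curve is seen twice in a bin. However, the $m$-fold product in their equation (53) tends to one only if $mb^2\to0$, whereas the theorem allows any $b\to0$ with $mb\to\infty$. Wider bins are natural. Balancing a bias of order $b$ against a univariate estimation error $(mb)^{-2/5}$ gives $b=m^{-2/7}$, and about $m^{3/7}$ curves are then seen twice. We ask whether these repetitions can be noticed at all once the curve labels are discarded. We know of no earlier treatment of this question.

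A bin is a superposition of sparse point processes, a setting in which Poisson approximation goes back to Grigelionis (1963). The total variation bound of Chen and Xia (2011, Corollary 2.2) is here of order $mb^2$, so it also requires repetitions to be absent.

The closest results on dependence hidden by a loss of labels concern other models. Han and Niles-Weed (2024) bound the $\chi^2$ divergence between a permutation mixture and an i.i.d. sample. In the broken sample problem with a fixed pair distribution, Bai and Hsing (2005) and Jiao et al. (2025) show that detection is governed by a spectral condition and by square integrability of the pair likelihood ratio. Our theorem 2 involves a condition of the latter kind. Wee and Mao (2025) prove asymptotic normality of the log-likelihood ratio for a matching planted in a random graph. In our problem, the hidden groups have random and possibly unbounded sizes. Their laws degenerate as $b\to0$ and may be singular. We obtain the limiting likelihood ratio without any integrability condition.

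*Core Contribution.* In section 2 we show that testing a bin against an i.i.d. sample is asymptotically the same as testing between two explicit Poisson processes of tuples. In section 3 we deduce a dichotomy for stationary Markov processes and the threshold $Hd=2$. Section 4 determines when the consistency theorem of Rommel et al. holds. The proofs are in the appendices.

## 2. Distance Between a Bin and an I.I.D. Sample

### 2.1. The Bin Sample

Let $Z=(Z_t)_{t\in[0,1]}$ be a measurable process with values in a standard Borel space $E$. We observe $m$ independent copies of $Z$, each at $n\ge2$ times. All the times are i.i.d. with density $\nu$ and independent of the curves. For an interval $B$ of length $b$, set

$$p=\int_B\nu,\qquad \delta=np,\qquad N=m\delta,\qquad \theta=m\binom n2p^2 .$$

Thus $N$ is the expected number of observations in $B$, and $\theta$ is the expected number of pairs of them that share a curve. Limits are taken as $m\to\infty$. In this section everything may depend on $m$, including the law of $Z$.

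Let $P_k$ be the law of $(Z_{T_1},\dots,Z_{T_k})$, where the $T_i$ are independent sampling times conditioned to lie in $B$.

**Definition 1.** The *bin sample* is the multiset of values observed in $B$, without their times or curve labels. Its law is denoted by $\mathbb P_m$. We denote by $\mathbb Q_m$ the law of a multiset of $\mathrm{Binomial}(mn,p)$ independent draws from $P_1$.

We compare these laws through the total variation distance $\mathrm{TV}$ and the affinity $\mathrm{Aff}(\mathbb P,\mathbb Q)=\int\sqrt{d\mathbb P\,d\mathbb Q}$. We write $\mathbb P_m\lhd\mathbb Q_m$ (contiguity) if $\mathbb Q_m(\mathcal A_m)\to0$ implies $\mathbb P_m(\mathcal A_m)\to0$.

### 2.2. Accidental and Same-Curve Tuples

Call a finite multiset of $E$ a *configuration*, and regard symmetric measures on $E^k$ as measures on configurations of size $k$. With $\lambda=NP_1$, define

$$\Lambda=\sum_{k\ge0}\frac{\lambda^{\otimes k}}{k!},\qquad \Gamma=\sum_{k=2}^n m\binom nk p^kP_k. \tag{1}$$

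The measure $\Lambda$ counts the tuples formed by accident in a Poisson sample, and $\Gamma$ counts those coming from a single curve.

Let $w=d\Gamma/d\Lambda$, with $w=\infty$ on a $\Lambda$-null set carrying the singular part. With the same convention for $r_k=dP_k/dP_1^{\otimes k}$, we have, in size $k\ge2$,

$$w=\frac{n(n-1)\cdots(n-k+1)}{n^k}\,\frac{r_k}{m^{k-1}}. \tag{2}$$

**Definition 2.** The *tuple divergence* of the bin is

$$\Delta=\int\varphi(w)\,d\Gamma,\qquad \varphi(w)=\frac{w}{2(1+\sqrt{1+w})^2},\qquad\varphi(\infty)=\frac12 . \tag{3}$$

Note that $\frac1{12}\min(w,1)\le\varphi(w)\le\frac12\min(w,1)$.

Write $|\mu|$ for the mass of a measure $\mu$, and $\Pi_\mu$ for the law of the Poisson process of intensity $\mu$. By a likelihood ratio we mean the density of the absolutely continuous part. The likelihood ratio of $\Pi_{\Lambda+\Gamma}$ to $\Pi_\Lambda$ is

$$L^*=e^{-|\Gamma|}\prod_\alpha(1+w(\alpha)),$$

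where $\alpha$ runs over the atoms of the process. The affinity of these two laws is $e^{-\Delta}$. Both facts are classical (see e.g. Leskelä, 2024).

### 2.3. Limit of the Likelihood Ratio

Our main result relies on a single assumption, which does not involve $Z$.

**Assumption 1.** $\delta\min(n,\log m)\to0$.

**Theorem 1.** *Under assumption 1:*

*(a) $\mathrm{Aff}(\mathbb P_m,\mathbb Q_m)=e^{-\Delta}+o(1)$ and $\mathrm{TV}(\mathbb P_m,\mathbb Q_m)=\mathrm{TV}(\Pi_{\Lambda+\Gamma},\Pi_\Lambda)+o(1)$. In particular, the distance tends to $0$ if and only if $\Delta\to0$, and to $1$ if and only if $\Delta\to\infty$.*

*(b) If $\Delta$ is bounded, then $d\mathbb P_m/d\mathbb Q_m$ under $\mathbb Q_m$ and $L^*$ under $\Pi_\Lambda$ converge in law along the same subsequences, to the same limits.*

*(c) $\mathbb P_m\lhd\mathbb Q_m$ if and only if $\Delta$ is bounded and $\lim_{M\to\infty}\limsup_m\Gamma(w>M)=0$.*

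**Remark 1.** For fixed $n$, assumption 1 only says that $p\to0$. Since the law of $Z$ may vary with $m$, the errors in (a) are uniform over all processes.

The theorem says that the tuples of the sample behave as independent pieces of evidence, although they overlap. Two difficulties arise in the proof:

1. the true likelihood is a sum over all the ways of grouping the sample into curves;
2. the likelihood ratio need not have a second moment.

For the first, we switch the groups on gradually while keeping the intensity of points fixed. An approximate integration by parts identifies the score along this path, and integrating the score gives the likelihood. For the second, we show that groups containing a tuple with a very large $w$ only contribute a deterministic factor under $\mathbb Q_m$. The details are in appendix A.

## 3. Thresholds for Random Curves

From now on the law of $Z$ is fixed, and we use the design of Rommel et al. (2021).

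**Assumption 2.** The density $\nu$ is bounded above and away from zero. The bin $B$ is the cell containing a fixed time $t$ in a regular partition of width $b=b_m$, where $b\to0$ and $mb\to\infty$.

For fixed $n$, this implies assumption 1 and gives $\theta\asymp mb^2$.

### 3.1. Markov Curves

Let $Z$ be a stationary, time-homogeneous Markov process with marginal law $\mu$. Its truncated Green measure is

$$G_b(dx,dy)=\int_0^b\mathbb P(Z_0\in dx,\,Z_s\in dy)\,ds .$$

**Theorem 2.** *Let $n$ be fixed. If $G_1$ has a density in $L^2(\mu\otimes\mu)$, then $\mathrm{TV}(\mathbb P_m,\mathbb Q_m)\to0$ for every design satisfying assumption 2. Otherwise, $\mathrm{TV}(\mathbb P_m,\mathbb Q_m)\to1$ for such designs whenever $b_m$ tends to zero slowly enough.*

For reflected Brownian motion in $[0,1]^d$, the condition reads $\sum_{j\in\mathbb N^d}(1+|j|)^{-4}<\infty$, that is, $d\le3$.

### 3.2. Curves of Given Roughness

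**Assumption 3.** The set $E\subset\mathbb R^d$ is compact, and the marginal densities $(t,z)\mapsto f_t(z)$ are continuous and positive on $[0,1]\times E$. There are $H\in(0,1]$ and $c,C>0$ such that, for $2\le k\le n$ and $t_1<\dots<t_k$, the vector $(Z_{t_1},\dots,Z_{t_k})$ has a density bounded by

$$\prod_{j<k}q_{t_{j+1}-t_j}(x_{j+1}-x_j),\qquad q_s(x)=Cs^{-Hd}e^{-c|x|^2/s^{2H}}. \tag{4}$$

If $Hd\ge2$, only $k=2$ is required. If $H=d=1$, we require (4) for $k=2$ only, together with absolutely continuous paths that take each value at most $R$ times, for some constant $R$.

**Theorem 3.** *Suppose that assumptions 1 to 3 hold, and write $\mathrm{TV}=\mathrm{TV}(\mathbb P_m,\mathbb Q_m)$.*

*(a) If $Hd<2$, then $\mathrm{TV}\to0$ if and only if $(nb)^2\min(m,b^{-Hd})\to0$. For fixed $n$, this always holds.*

*(b) If $Hd=2$ and $n$ is fixed, then $\mathrm{TV}\to0$ if and only if $\theta\to0$, and $\mathrm{TV}\to1$ if and only if $\theta\to\infty$. Moreover, $\mathbb P_m\lhd\mathbb Q_m$ if and only if $\theta$ is bounded.*

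*(c) If $Hd>2$ and $n$ is fixed, then $\mathrm{TV}=1-e^{-\theta}+o(1)$. Moreover, $\mathbb P_m\lhd\mathbb Q_m$ if and only if $\theta\to0$.*

**Remark 2.** The same thresholds govern path intersections. Brownian motion has double points exactly when $d\le3$ (Dvoretzky et al., 1950). Two independent fractional Brownian motions have a square-integrable intersection local time exactly when $Hd<2$ (Nualart and Ortiz-Latorre, 2007).

*Example of folded curves.* Let $U$ be uniform on $[0,2]^d$ and independent of a process $X$. Obtain $Z_t$ by replacing each coordinate of $U+X_t$ by its distance to $2\mathbb Z$. The marginals of $Z$ are uniform on $[0,1]^d$. For fixed $n$, assumption 3 holds if $X$ is a fractional Brownian motion of index $H<1$. It holds with $H=1$ if $X_t=tV$, with $V$ uniform on the unit ball.

*Example of the critical window.* Take reflected Brownian motion in $[0,1]^4$, with $\nu=1$, $n$ fixed and $mb^2\to a\in(0,\infty)$. Then the affinity converges to $e^{-\Delta(a)}$, where

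$$\Delta(a)=\binom n2a\int_{\mathbb R^4}g\,\varphi\Big(\frac{(n-1)g}{na}\Big),\qquad g(y)=2\int_0^1\frac{1-s}{(2\pi s)^2}e^{-|y|^2/2s}\,ds. \tag{5}$$

As $a\to\infty$, this limit decays only polynomially, as $a^{-(n-1)^2/(16\pi^2)+o(1)}$. Both examples are checked in appendix C.

## 4. Application to the Mean Marginal Likelihood

Let $\mathcal G$ be a family of densities that is compact in $\mathcal C(E)$ and contains the density of $P_1$ for every $m$. Following Assumption 4 of Rommel et al. (2021), call a permutation-invariant density estimator $\Theta$ *admissible* if, at each point of $E$, it is consistent on i.i.d. samples uniformly over $\mathcal G$. We suppose that one exists. When $E$ is a cube, local averaging provides one.

**Theorem 4.** *Let $n$ be fixed, let $z\in E$, and suppose that assumptions 2 and 3 hold. Every admissible estimator, applied to the bin sample, converges in probability to $f_t(z)$ at $z$ if and only if the following condition holds:*

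| Regime | Condition on the bins | $H=1$ | $H=1/2$ |
|---|---|---|---|
| $Hd<2$ | none | $d=1$ | $d\le3$ |
| $Hd=2$ | $mb_m^2$ is bounded | $d=2$ | $d=4$ |
| $Hd>2$ | $mb_m^2\to0$ | $d\ge3$ | $d\ge5$ |

The last two columns list the dimensions belonging to each regime.

Theorem 1 of Rommel et al. is therefore false in the generality stated. Folded straight lines in the square, with $b_m\asymp m^{-1/3}$, satisfy its hypotheses but not the condition above.

When $Hd<2$, its conclusion is true, and theorem 3 gives much more. Every limit law, rate in probability or coverage statement valid under $\mathbb Q_m$ transfers to the bin. This applies to data-driven procedures, such as the self-consistent estimator used for the MML, and to the confidence levels computed from them.

**Remark 3.** The inconsistent estimators in theorem 4 are built for the purpose, and we do not claim that standard ones fail. When labels are available, keeping one randomly chosen observation per curve in the bin gives an exactly i.i.d. sample in every regime.

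## 5. Conclusions

We determined how far a bin of random curves is from an i.i.d. sample. For any process, the limiting likelihood ratio is that of a Poisson experiment on tuples. For curves of roughness $H$, repeated observations are invisible when $Hd<2$, and wide bins reveal them when $Hd\ge2$. This fixes the range in which the MML can be built on an arbitrary consistent density estimator.

Our results require each curve to meet a given bin with small probability. Designs with about one observation per curve in each bin, such as the aircraft data of Rommel et al., are not covered.

# Appendices

## A. Proof of the likelihood ratio theorem

Theorem 1 rests on four lemmas. The first three treat a bounded case, and the fourth reduces the problem to it.

Unions of configurations add multiplicities, and subsets are counted with multiplicity. The definition of $\Lambda$ gives

$$\int\sum_{\beta\subset\alpha}h(\beta,\alpha\setminus\beta)\,\Lambda(d\alpha)=\iint h(\beta,\gamma)\,\Lambda(d\beta)\Lambda(d\gamma). \tag{6}$$

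A *kernel* is a bounded function $g$ on configurations that vanishes beyond some size. We write $\|g\|$ for its $L^2(\Lambda)$ norm. Define the compensated sum $I(g)$ and the difference operators $D_\alpha$ by

$$g^-(\alpha)=\int(-1)^{|\beta|}g(\alpha\cup\beta)\Lambda(d\beta),\qquad I(g)(\eta)=\sum_{\alpha\subset\eta}g^-(\alpha),$$

$$D_\alpha\Phi(\eta)=\sum_{\beta\subset\alpha}(-1)^{|\alpha\setminus\beta|}\Phi(\eta\cup\beta).$$

Then $\Phi(\eta\cup\alpha)=\sum_{\beta\subset\alpha}D_\beta\Phi(\eta)$ and $D_\gamma I(g)=I(g(\gamma\cup\cdot))$. Under $\mathbb Q:=\Pi_\lambda$, for bounded $\Phi$,

$$\mathbb E[\Phi I(g)]=\int g(\alpha)\,\mathbb E D_\alpha\Phi\;\Lambda(d\alpha),\qquad \mathbb E I(g)^2=\|g\|^2,\qquad \mathbb E|I(g)|\le\int2^{|\alpha|}|g|\,d\Lambda. \tag{7}$$

These standard formulas follow from (6) and the Mecke equation (Last and Penrose, 2017, chapters 4, 12 and 18). They hold for any Poisson process of finite intensity.

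Let $\kappa$ be a finite measure on nonempty configurations, which we call *clusters*. Its *cluster process* is the union $\eta$ of the atoms of a Poisson process $\Xi$ of intensity $\kappa$. Its *subset intensity* is the measure $h\mapsto\int\sum_{\emptyset\ne\alpha\subset\zeta}h(\alpha)\,\kappa(d\zeta)$.

*The bounded case.* Let $\kappa'$ be carried by clusters of size at most $K$. Suppose that its subset intensity is $\bar v\Lambda$, with $\bar v=1$ on singletons, and put $v=\bar v\mathbf 1_{|\alpha|\ge2}$. We assume that, for a fixed $M\ge1$ and almost every $\beta\neq\emptyset$,

$$v\le M,\qquad \|v\|=O(1),\qquad\int v(\beta\cup\{x\})\lambda(dx)\le\varepsilon\bar v(\beta),\qquad K\varepsilon\to0. \tag{8}$$

Iterating the third condition gives, for $c>0$,

$$\int_{\gamma\ne\emptyset}c^{|\gamma|}v(\beta\cup\gamma)\Lambda(d\gamma)\le(e^{c\varepsilon}-1)\bar v(\beta). \tag{9}$$

For $\tau\in[0,1]$, let $\mathbb E_\tau$ refer to the cluster process of $\kappa_\tau=\tau\kappa'+(1-\tau)\lambda$. Its subset intensity is $\lambda+\tau v\Lambda$. By (8), its one-point clusters have intensity $\sigma\lambda$ with $1-\varepsilon\le\sigma\le1$. Given $\Phi$ with $|\Phi|\le1$, set

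$$\mathcal D(g)=\int g(\alpha)\,\mathbb E_\tau D_\alpha\Phi\;\Lambda(d\alpha).$$

Condition on the larger clusters and apply (7) to the one-point clusters, with kernel $g(\alpha)/\prod_{x\in\alpha}\sigma(x)$. For $g$ supported on sizes at most $K$, this gives

$$|\mathcal D(g)|\le(1-\varepsilon)^{-K/2}\|g\|. \tag{10}$$

**Lemma 1.** *Under (8), uniformly in $\tau$, in $|\Phi|\le1$ and in $0\le u\le v$,*

$$\mathbb E_\tau[\Phi I(u)]=\mathcal D(u)+\tau\int u(\alpha)v(\alpha)\,\mathbb E_\tau\Phi(\eta\cup\alpha)\,\Lambda(d\alpha)+O(\sqrt{K\varepsilon}).$$

*Proof.* Split the subsets $\alpha\subset\eta$ in the sum defining $I(u)$ into four classes. By (9), $|u^--u|\le(e^\varepsilon-1)v$ and $|u^-|\le e^\varepsilon v$ on sizes at least two.

*Proper subsets of a cluster, with at least two points.* The expected sum of $v$ over these is at most

$$\iint v(\alpha)v(\alpha\cup\{x\})\,\lambda(dx)\Lambda(d\alpha)\le\varepsilon\|v\|^2. \tag{11}$$

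*Subsets meeting several clusters, one of them at least twice.* Write $\alpha=\beta\cup\gamma_1\cup\dots\cup\gamma_r$, with nonempty blocks in distinct clusters and $|\beta|\ge2$. Apply the Mecke equation, bound the density of each $\gamma_i$ by $M$, and use (9) $r$ times. The expected sum of $v$ is at most

$$\sum_{r\ge1}\frac{M^r(e^\varepsilon-1)^r}{r!}\|v\|^2=O(\varepsilon).$$

*Whole clusters with at least two points.* Replacing $u^-$ by $u$ costs $O(\varepsilon)$. By the Mecke equation, the contribution is then $\int u(\zeta)\,\mathbb E_\tau\Phi(\eta\cup\zeta)\,\kappa_\tau(d\zeta)$. On sizes at least two, $\tau v\Lambda-\kappa_\tau$ is the intensity of proper subsets of clusters. By (11), replacing $\kappa_\tau$ by $\tau v\Lambda$ also costs $O(\varepsilon)$.

*Subsets with at most one point in each cluster.* Call their sum $J$. Define $\mathcal U,\mathcal V:L^2(\lambda)\to L^2(\kappa_\tau)$ by

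$$\mathcal Uh(\zeta)=\sum_{x\in\zeta}h(x),\qquad \mathcal Vh(\{x\})=\frac{h(x)}{\sigma(x)},\qquad \mathcal Vh(\zeta)=0\ \text{ if }|\zeta|\ge2 .$$

Let $u_k$ be the restriction of $u$ to size $k$. Since $\int\mathcal Uh\,d\kappa_\tau=\int h\,d\lambda$, the variable $J$ is the compensated sum of the Poisson process $\Xi$ with kernels $\mathcal U^{\otimes k}u_k$. Let $J^\circ$ be the one with kernels $\mathcal V^{\otimes k}u_k$. As in (10), $\mathbb E_\tau[\Phi J^\circ]=\mathcal D(u)$.

We have $\mathcal V^*\mathcal U=\mathrm{Id}$ and $\|\mathcal V\|^2\le(1-\varepsilon)^{-1}$. By (8),

$$\|\mathcal Uh\|^2=\int h^2d\lambda+\tau\iint h(x)h(y)v(\{x,y\})\,\lambda(dx)\lambda(dy)\le(1+\varepsilon)\int h^2d\lambda .$$

Expanding the square in the isometry of (7) therefore gives

$$\mathbb E_\tau(J-J^\circ)^2\le\big[(1+\varepsilon)^K+(1-\varepsilon)^{-K}-2\big]\|u\|^2=O(K\varepsilon).$$

Adding the four classes proves the lemma. □

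**Lemma 2.** *Let $L'$ be the density of the cluster process of $\kappa'$ relative to $\mathbb Q$. Under (8), $\log L'-Y\to0$ in $\mathbb Q$-probability, where*

$$Y=I(\log(1+v))-\int\big(v-\log(1+v)\big)\,d\Lambda .$$

*Proof.* The cluster process of $\kappa_\tau$ has density

$$L_\tau(\eta)=e^{N-|\kappa_\tau|}\sum_{\pi}\prod_{\zeta\in\pi}\frac{d\kappa_\tau}{d\Lambda}(\zeta),$$

where $\pi$ runs over the partitions of $\eta$. It is smooth in $\tau$, with $L_0=1$ and $L_1=L'$. The derivative formula for Poisson processes (Last and Penrose, 2017, chapter 19) gives

$$\partial_\tau\mathbb E_\tau\Phi=\int\mathbb E_\tau[\Phi(\eta\cup\zeta)-\Phi(\eta)]\,(\kappa'-\lambda)(d\zeta)=\mathcal D(v).$$

Apply lemma 1 with $u=v/(1+\tau v)$. Expanding $\Phi(\eta\cup\alpha)$ into differences and using (6), we get

$$\tau\int uv\,\mathbb E_\tau\Phi(\eta\cup\alpha)\,d\Lambda=\tau\,\mathbb E_\tau\Phi\int uv\,d\Lambda+\mathcal D(\tau uv)+\mathcal D(g),$$

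where $g(\beta)=\mathbf 1_{\beta\ne\emptyset}\int_{\gamma\neq\emptyset}\tau(uv)(\beta\cup\gamma)\Lambda(d\gamma)$.

As $\tau u\le1$, (9) gives $g\le(e^\varepsilon-1)\bar v$. Also $\int g(\{x\})\lambda(dx)\le K\|v\|^2$. Hence $\|g\|^2=O(K\varepsilon)$, and $\mathcal D(g)=O(\sqrt{K\varepsilon})$ by (10).

Set $S_\tau=I(u)-\tau\int uv\,d\Lambda$. Since $u+\tau uv=v$, we have shown that $\mathbb E_\tau[\Phi S_\tau]=\partial_\tau\mathbb E_\tau\Phi+O(\sqrt{K\varepsilon})$. Taking the supremum over $\Phi$,

$$\mathbb E_{\mathbb Q}|\partial_\tau L_\tau-S_\tau L_\tau|=O(\sqrt{K\varepsilon}). \tag{12}$$

Now $\int_0^1S_\tau d\tau=Y$. By (7), the variable $Q=\int_0^1|S_\tau|d\tau$ has $\mathbb Q$-expectation at most $\|v\|+\|v\|^2$, so it is tight. Differentiating $L_\tau\exp(-\int_0^\tau S)$ gives

$$|L'e^{-Y}-1|\le e^{Q}\int_0^1|\partial_\tau L_\tau-S_\tau L_\tau|\,d\tau ,$$

which tends to zero in probability by (12). □

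The next lemma applies Poisson integration by parts to a characteristic function, in the spirit of Peccati et al. (2010).

**Lemma 3.** *Under (8), for each $\xi\in\mathbb R$,*

$$\mathbb E_{\mathbb Q}e^{i\xi Y}=\exp\int\big((1+v)^{i\xi}-1-i\xi v\big)\,d\Lambda+O(K\varepsilon).$$

*Proof.* Let $u=\log(1+v)\le v$, $F=I(u)$ and $\psi(\xi)=\mathbb Ee^{i\xi F}$. All bounds below are locally uniform in $\xi$. By (7) and (9),

$$\psi'(\xi)=i\int u(\alpha)\,\mathbb ED_\alpha e^{i\xi F}\,\Lambda(d\alpha),\qquad \mathbb E|D_\gamma F-u(\gamma)|\le(e^{2\varepsilon}-1)\bar v(\gamma)\quad(\gamma\ne\emptyset). \tag{13}$$

In $D_\alpha e^{i\xi F}$, replace each $F(\eta\cup\beta)=\sum_{\gamma\subset\beta}D_\gamma F$ by

$$F+\sum_{x\in\beta}D_xF+u(\alpha)\mathbf 1_{\beta=\alpha}.$$

The error is at most

$$|\xi|\,|D_\alpha F-u(\alpha)|+|\xi|\sum_{\gamma\subsetneq\alpha,\ |\gamma|\ge2}2^{|\alpha\setminus\gamma|}|D_\gamma F| .$$

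By (6), (9) and (13), its expectation integrates against $v\,d\Lambda$ to $O(\varepsilon)$. After the replacement, $D_\alpha e^{i\xi F}$ becomes

$$e^{i\xi F}\Big[\prod_{x\in\alpha}(e^{i\xi D_xF}-1)+(e^{i\xi u(\alpha)}-1)\prod_{x\in\alpha}e^{i\xi D_xF}\Big].$$

Since $|\alpha|\ge2$, the first product has modulus at most $2^{|\alpha|-2}\xi^2\sum_{x\in\alpha}(D_xF)^2$. Moreover,

$$\int\mathbb E(D_xF)^2\lambda(dx)=\int|\alpha|u^2\,d\Lambda\le K\|v\|^2 .$$

By (9), the first product thus contributes $O(K\varepsilon)$. Replacing the second product by $1$ costs at most $\xi^2\|v\|^2K(e^{2\varepsilon}-1)$, by (13). Hence

$$\psi'(\xi)=i\psi(\xi)\int u(e^{i\xi u}-1)\,d\Lambda+O(K\varepsilon).$$

Gronwall's lemma gives $\psi(\xi)=\exp\int(e^{i\xi u}-1-i\xi u)\,d\Lambda+O(K\varepsilon)$, which is the claim. □

**Lemma 4.** *Under assumption 1, statement (b) of theorem 1 holds.*

*Proof. Poissonization.* The distance between $\mathrm{Binomial}(j,q)$ and $\mathrm{Poisson}(jq)$ is at most $q$ (Barbour and Hall, 1984). Apply this to the sample size under $\mathbb Q_m$, and to the number of curves meeting the bin under $\mathbb P_m$. At a cost of at most $\delta$ each, we may replace $\mathbb Q_m$ by $\mathbb Q$ and $\mathbb P_m$ by the law $\mathbb P$ of the cluster process of

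$$\kappa=\sum_{k=1}^nm\binom nkp^k(1-p)^{n-k}P_k .$$

These replacements change the likelihood ratio by $o(1)$ in probability. Let $L$ be the new ratio, which is $\mathbb Q$-almost surely positive.

The subset intensity of $\kappa$ is $\lambda+\Gamma$, and $\kappa\ge(1-\delta)(\lambda+\Gamma)$. Since $P_k$ is a marginal of $P_{k+1}$, (1) gives, almost everywhere,

$$\int w(\beta\cup\{x\})\lambda(dx)\le\begin{cases}\delta&\text{if }|\beta|=1,\\ \delta\,w(\beta)&\text{if }|\beta|\ge2.\end{cases} \tag{14}$$

*Truncation.* Let $K=\min(n,\lceil\log m\rceil)$. The integral $\int_{|\alpha|>K}|\alpha|\,d\Gamma$ vanishes if $K=n$, and is otherwise at most $m\delta^K=o(1)$.

Fix $M\ge1$. Call a configuration *light* if it has at most $K$ points and contains no subset with $w>M$, and *heavy* otherwise. Let $s=\kappa(\text{heavy})$. We have $\Gamma(w>M)\le12\Delta$ and

$$(1-\delta)\Gamma(w>M)\le(1-\delta)\Gamma(\text{heavy})\le s\le\Gamma(w>M)+o(1). \tag{15}$$

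Let $a\lambda$ be the intensity of the points of heavy clusters. Then $a\le\delta$ and $\int a\,d\lambda\le Ks+o(1)$. Let $\kappa^0$ be the light part of $\kappa$, and put $\kappa'=\kappa^0+a\lambda$. Their cluster laws $\mathbb P^0$ and $\mathbb P'$ satisfy

$$\mathrm{TV}(\mathbb P^0,\mathbb P')^2\le\int\big(\sqrt{d\kappa'}-\sqrt{d\kappa^0}\big)^2\le\frac1{1-\delta}\int a^2d\lambda\to0 .$$

Subsets of light clusters are light. Hence the subset intensity of $\kappa'$ is $\lambda+v\Lambda$, where $v=0$ on heavy configurations and $(1-\delta)w\le v\le w$ on light ones. Thus $v\le M$ and $\|v\|^2\le12M\Delta$. By (14), condition (8) holds with $\varepsilon=2\delta$.

Let $\mathcal A$ be the event that $\eta$ has a subset with $w>M$. Then

$$\mathbb Q(\mathcal A)\le\Lambda(w>M)\le12\Delta/M. \tag{16}$$

The measure $\mathbb P-e^{-s}\mathbb P^0$ is positive and gives mass $o(1)$ to $\mathcal A^c$. Therefore $\mathbb E_{\mathbb Q}[\,|L-e^{-s}L'|;\mathcal A^c]\to0$. Since $Y$ is tight, lemmas 2 and 3 give

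$$\limsup_m\Big|\mathbb E_{\mathbb Q}L^{i\xi}-\exp\Big(-i\xi s+\int v\chi(v)\,d\Lambda\Big)\Big|\le\frac CM, \tag{17}$$

where $\chi(x)=((1+x)^{i\xi}-1)/x-i\xi$, $\chi(0)=0$ and $\chi(\infty)=-i\xi$.

*Comparison.* Under $\Pi_\Lambda$, we have $\mathbb E(L^*)^{i\xi}=\exp\int\chi(w)\,d\Gamma$. The derivative of $x\chi(x)$ has modulus at most $2|\xi|(1+|\xi|)\min(x,1)$. It follows that

$$\int v\chi(v)\,d\Lambda=\int_{\text{light}}\chi(w)\,d\Gamma+O(\delta\Delta).$$

Also, $\chi$ is bounded and $|\chi(x)+i\xi|\le2/x$. By (15),

$$\int_{\text{heavy}}\chi(w)\,d\Gamma=-i\xi s+O(1/M)+o(1).$$

Letting $M\to\infty$ in (17) yields $\mathbb EL^{i\xi}-\mathbb E(L^*)^{i\xi}\to0$ for every $\xi$. Finally, $|\int\chi(w)d\Gamma|\le C|\xi|\Delta$ for $|\xi|\le1$, so $\log L^*$ is tight. Lévy's continuity theorem concludes the proof. □

**Proof of theorem 1.** Part (b) is lemma 4.

For (a), we may pass to subsequences. Suppose first that $\Delta$ is bounded. The affinity is $\mathbb E\sqrt L$ and the distance is $\mathbb E(1-L)_+$. Both variables are uniformly integrable since $\mathbb EL\le1$, so (a) follows from (b).

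Suppose now that $\Delta\to\infty$. Retain each observation independently with probability $\tau$. Under both laws this replaces $p$ by $\tau p$ and preserves the $P_k$, so the proof of lemma 4 applies to the thinned laws. By (2), $w$ is unchanged, and the size-$k$ part of $\Delta$ is multiplied by $\tau^k$. Given $A>0$, choose $\tau$ so that the new divergence equals $A$. Thinning cannot decrease the affinity, so $\limsup\mathrm{Aff}(\mathbb P_m,\mathbb Q_m)\le e^{-A}$. As $A$ is arbitrary, the affinity tends to $0$ and both distances tend to $1$.

For (c), an unbounded $\Delta$ rules out contiguity by (a), so let $\Delta$ be bounded. If the tail condition fails, then $\Gamma(w>M_m)\ge c>0$ along a subsequence, for some $M_m\to\infty$. The event in (16) then has vanishing $\mathbb Q$-probability, and $\mathbb P$-probability at least $1-e^{-(1-\delta)c}$.

Conversely, $\Pi_{\Lambda+\Gamma}$ is within $\Gamma(w>M)$ of $\Pi_{\Lambda+\mathbf 1_{w\le M}\Gamma}$ in total variation. The likelihood ratio of the latter law has second moment $\exp\int_{w\le M}w^2d\Lambda\le e^{12M\Delta}$. The tail condition thus gives $\Pi_{\Lambda+\Gamma}\lhd\Pi_\Lambda$. By Le Cam's first lemma, contiguity holds exactly when every limit law of the likelihood ratio has mean one. Part (b) then gives $\mathbb P_m\lhd\mathbb Q_m$. □

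## B. Upper bounds on the tuple divergence

In this appendix, assumption 1 holds and $\|\cdot\|_2$ is the norm in $L^2(P_1^{\otimes k})$. We use the following fact. If $\Gamma\le\Gamma_1+h\Lambda$, with $\Gamma_1$ a measure and $h\ge0$, then

$$\Delta\le|\Gamma_1|+2\int h^2d\Lambda. \tag{18}$$

Indeed, $\Gamma\le2\Gamma_1$ on $\{w>2h\}$, and $w\varphi(w)\le2h^2$ elsewhere.

**Lemma 5.** *Let $g\ge0$ be symmetric, with $\int g(x,y)P_1(dy)\le C_0$ almost everywhere for a constant $C_0$. Suppose that, for $2\le k\le n$, $P_k$ is absolutely continuous with*

$$r_k(x)\le\sum_{\pi}\prod_{j<k}g(x_{\pi(j)},x_{\pi(j+1)}),$$

*where $\pi$ runs over all permutations. Then $\Delta\le C\delta^2\|g\|_2^2+o(1)$.*

*Proof.* With $K$ as in lemma 4, sizes above $K$ contribute $o(1)$. For $k\le K$, split each product according to whether all its factors are at most $m$.

Where they are, use (2) and Cauchy–Schwarz, and integrate along the chain with $g^2\le mg$ on all edges but one. The contribution to $\int h^2d\Lambda$ is at most

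$$\frac{N^k}{k!}\,\frac{(k!)^2}{m^{2k-2}}\,(mC_0)^{k-2}\|g\|_2^2=k!\,\delta^kC_0^{k-2}\|g\|_2^2 .$$

The remaining part has mass at most

$$m\delta^k(k-1)C_0^{k-2}\int_{g>m}g\,dP_1^{\otimes2}\le k\,\delta^kC_0^{k-2}\|g\|_2^2 .$$

Since $k!\le2K^{k-2}$ and $K\delta\to0$, both bounds sum to $O(\delta^2\|g\|_2^2)$. Apply (18). □

**Proof of theorem 2.** Suppose that $G_1$ has a square-integrable density. The densities of $G_b\le G_1$, still denoted by $G_b$, decrease to zero as $b\downarrow0$. Hence $\|G_b\|_2\to0$.

Order the sampling times and use the Markov property. This shows that lemma 5 applies with

$$g(x,y)=\frac Cb\big(G_b(x,y)+G_b(y,x)\big),$$

whose integral in $y$ is $2C$ by stationarity. Thus $\Delta\le C\|G_b\|_2^2+o(1)\to0$.

Suppose now that $G_1$ has no such density. Then no $G_b$ has one. Indeed, $G_1$ is dominated by a finite sum of compositions of $G_b$ with transition operators, which are contractions of $L^2(\mu)$ and so preserve the Hilbert–Schmidt class.

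For a fixed bin, $P_2\ge cG_{b/2}/b$, so $\int r_2\,dP_2=\infty$. By (2), (3) and monotone convergence,

$$\Delta\ge cp^2\int\min(r_2,m)\,dP_2\longrightarrow\infty\qquad(m\to\infty).$$

For each integer $j$, there is therefore an $m_j$ such that $\Delta\ge j$ when $b=1/j$ and $m\ge m_j$. If $b_m\to0$ so slowly that $m\ge m_{1/b_m}$ eventually, then $\Delta\to\infty$. In both cases theorem 1(a) concludes. □

**Lemma 6.** *Under assumptions 1 to 3, if $Hd<2$, then $\Delta\le C\delta^2b^{-Hd}+o(1)$.*

*Proof.* Let $g(x,y)=\frac Cb\int_0^bq_s(y-x)\,ds$, with $C$ large. Its integrals in $y$ are bounded, and Minkowski's inequality gives

$$\|g\|_2\le\frac Cb\int_0^bs^{-Hd/2}\,ds\le Cb^{-Hd/2}.$$

Unless $H=d=1$, integrating (4) over ordered times shows that lemma 5 applies.

Let $H=d=1$. We still have $\|r_2\|_2^2\le C/b$. By (4) and Fatou's lemma, $\mathbb P(|Z'_s|<y)\le Cy$ for almost every $s$. Let $T$ be a sampling time conditioned to lie in $B$. By the area formula, the law of $Z_T$ given $Z$ has a density relative to $P_1$ of the form

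$$\ell(x)=\sum_{s\in B:\,Z_s=x}a_s,\qquad 0\le a_s\le\frac C{b|Z'_s|}.$$

The sum has at most $R$ terms, so $\ell\mathbf 1_{\ell>m}\le R\sum a_s\mathbf 1_{a_s>m/R}$. Consequently,

$$\mathbb P(\ell(Z_T)>m)\le R\,\mathbb P(a_T>m/R)\le\frac C{mb}.$$

We have $r_k(x)=\mathbb E\prod_j\ell(x_j)$. Define $r'_k$ in the same way from $\ell\mathbf 1_{\ell\le m}$. Then $r_k-r'_k$ has integral at most $Ck/(mb)$. Moreover, $r'_k\le m^{k-2}r_2(x_1,x_2)$, and the integral of $r'_k$ over $x_3,\dots,x_k$ is at most $r_2$. Hence $\|r'_k\|_2^2\le m^{k-2}\|r_2\|_2^2$. By (18),

$$\Delta\le\sum_{k\ge2}\frac{\delta^k}{k!}\Big(\frac{Ck}b+2\|r_2\|_2^2\Big)\le\frac{C\delta^2}b .\qquad\square$$

## C. Tests and proof of the thresholds

The bound (4) with $k=2$ has two consequences. The ratios $|Z_s-Z_{s'}|/|s-s'|^H$ are uniformly tight, and

$$\mathbb P(|Z_s-Z_{s'}|\le r)\le Cr^d|s-s'|^{-Hd}. \tag{19}$$

Let $\mathcal G$ be any compact family of densities in $\mathcal C(E)$ containing the bin densities. The closed convex hull of the $f_s$ is one such family.

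**Lemma 7.** *Let $n$ be fixed, and suppose that assumptions 2 and 3 hold. Suppose that either $Hd>2$, or $Hd=2$ and $\theta\to\infty$. Then there are events $\mathcal A_m$ such that*

$$\mathbb P_m(\mathcal A_m)\ge1-e^{-\theta}-o(1),\qquad \sup_{\rho\in\mathcal G,\ j\le2N}\rho^{\otimes j}(\mathcal A_m)\to0 .$$

*Proof. Case $Hd>2$.* Choose $a$ and $a'<1$ with $2/d<a<Ha'$. Let $\mathcal A_m$ be the event that two points are within distance $N^{-a}$. For the i.i.d. samples, its probability is $O(N^{2-ad})=o(1)$.

Two values of one curve at a time lag of at most $N^{-a'}$ are that close with probability $1-o(1)$. If $b\le N^{-a'}$, each curve thus produces a close pair with probability at least $(1-o(1))\theta/m$. Otherwise it does so with probability at least $cbN^{-a'}$, and $mbN^{-a'}\asymp N^{1-a'}\to\infty$. Independence of the curves gives the claim.

*Case $Hd=2$.* Put $a(x)=N|x|^{d/2}$, so that $\{a\le y\}$ has volume proportional to $y^2/N^2$. Fix $A>2$ and define

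$$u(x)=\Big(\min\Big(1,\frac1{a(x)}\Big)-\frac{2A-1}{A^2}\Big)\mathbf 1_{a(x)\le A},\qquad W=\sum_{\{x,x'\}\subset\eta}u(x-x').$$

Then $\int u=0$, $N^2\int|u|\le CA$ and $N^2\int u^2\le C\log A$. Here and below, the constants do not depend on $A$. Split $W=W_1+W_2$ into pairs from the same curve and pairs from different curves.

Let $F(y)$ be the $\Gamma$-mass of the pairs with $a(x-x')\le y$. For large $m$,

$$cy\le F(y)\le Cy\qquad(0\le y\le A).$$

For the upper bound, average $\min(1,Cy^2/(Ns)^2)$, given by (19), over the lag $s$. The lag has density at most $C/b$, and $\theta\asymp Nb$. For the lower bound, keep the lags below $cy/N$, which is less than $b$ since $Nb\to\infty$, and use tightness.

Integration by parts now gives $\mathbb EW_1\ge c\log A-C$. Since the curves are independent, it also gives $\operatorname{Var}W_1\le\binom n2\int u^2dF\le C$.

For $\rho\in\mathcal G$, extended by zero, let $\tilde\rho(h)=\int\rho(x)\rho(x+h)\,dx$. By compactness of $\mathcal G$ in $L^2(\mathbb R^d)$, we have $\tilde\rho(h)\to\tilde\rho(0)$ as $h\to0$, uniformly in $\rho$. As $\int u=0$,

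$$|\mathbb EW_2|\le N^2\sup_{\rho\in\mathcal G}\Big|\int u\,\big(\tilde\rho-\tilde\rho(0)\big)\Big|\to0 .$$

The variable $W_2$ is a U-statistic of order two in the curves, each of which has at most $n$ points. Hence

$$\operatorname{Var}W_2\le CN^2\int u^2+CN^3\Big(\int|u|\Big)^2\le C\log A+o(1).$$

The last two bounds also hold for $W$ itself on an i.i.d. sample of size at most $2N$. By Chebyshev's inequality, the event $\{W>\frac c2\log A\}$ has both error probabilities at most $C/\log A+o(1)$. Let $A\to\infty$ slowly with $m$. □

**Proof of theorem 3.** Let $\mathcal C$ be the set of pairs within distance $Cb^H$. For large $C$, tightness gives $\Gamma(\mathcal C)\ge\theta/2\asymp m\delta^2$, while $\Lambda(\mathcal C)\le C'N^2b^{Hd}$. Since $2\Delta$ is the squared Hellinger distance between $\Lambda+\Gamma$ and $\Lambda$,

$$2\Delta\ge\Big(\sqrt{\Lambda(\mathcal C)+\Gamma(\mathcal C)}-\sqrt{\Lambda(\mathcal C)}\Big)^2\ge c\,\delta^2\min(m,b^{-Hd}). \tag{20}$$

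We also have $2\Delta\le|\Gamma|=(1+o(1))\theta$.

(a) These two bounds and lemma 6 show that $\Delta\to0$ exactly when $\delta^2\min(m,b^{-Hd})\to0$. Since $\delta\asymp nb$, theorem 1(a) gives the claim.

(b) Here (20) gives $\Delta\ge c\min(\theta,1)$, so $\mathrm{TV}\to0$ exactly when $\theta\to0$. Along any subsequence where $\theta\to\infty$, lemma 7 gives $\mathrm{TV}\to1$, because the sample size is at most $2N$ with probability tending to one.

It remains to prove contiguity when $\theta$ is bounded, which also excludes $\mathrm{TV}\to1$. In that case $\Delta$ is bounded and $\Gamma(|\alpha|\ge3)=O(\theta\delta)\to0$. Let $\bar q=\int_0^1q_s\,ds$, which is integrable. By (4), on pairs,

$$w(\{x,y\})\le\frac C\theta\,\bar q\Big(\frac{y-x}{b^H}\Big),\qquad\text{so that}\qquad\Gamma(w>M)\le C\theta\int\bar q\,\mathbf 1_{\bar q>M\theta/C}+o(1).$$

The first term tends to zero as $M\to\infty$, uniformly over bounded $\theta$. Apply theorem 1(c).

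(c) Lemma 7 gives $\mathrm{TV}\ge1-e^{-\theta}-o(1)$, and rules out contiguity unless $\theta\to0$. The matching upper bound follows from theorem 1(a) and $\mathrm{TV}(\Pi_{\Lambda+\Gamma},\Pi_\Lambda)\le1-e^{-|\Gamma|}$. It also gives contiguity when $\theta\to0$. □

**Proof of theorem 4.** If the condition in the table holds, then $\mathbb P_m\lhd\mathbb Q_m$ by theorem 3. Under $\mathbb Q_m$, the sample is i.i.d. given its size, which tends to infinity in probability. Its density lies in $\mathcal G$ and converges to $f_t$. Any admissible estimator thus converges to $f_t(z)$ in $\mathbb Q_m$-probability, and hence in $\mathbb P_m$-probability.

If the condition fails, lemma 7 applies along a subsequence on which $\mathbb P_m(\mathcal A_m)\ge c>0$. Thin this subsequence so that the intervals $[N_m/2,2N_m]$ are disjoint. Take an admissible estimator $\Theta_0$ and a density $\rho_*$ with $\rho_*(z)\ne f_t(z)$.

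Let $\Theta$ return $\rho_*$ if, for some $m$ in the subsequence, the sample has size in $[N_m/2,2N_m]$ and belongs to $\mathcal A_m$. Let $\Theta=\Theta_0$ otherwise. By the uniform bound in lemma 7, $\Theta$ is admissible. Along the subsequence, it returns $\rho_*$ on the bin sample with probability at least $c-o(1)$. □

**Verification of the examples.** Fractional Brownian motion is locally nondeterministic (Pitt, 1978): the covariance matrix of at most $n$ normalized increments over consecutive intervals has its eigenvalues in $[c_n,n]$, for some $c_n>0$. The joint density of these increments therefore satisfies (4). For $X_t=tV$, the bound for a single increment is immediate, and in dimension one the folded path has at most two monotone pieces.

The folding map is 1-Lipschitz. If $\tilde x$ folds to $x$, the sum of $q_s(\tilde y-\tilde x)$ over the preimages $\tilde y$ of $y$ is thus at most

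$$Cs^{-Hd}e^{-c|y-x|^2/(2s^{2H})}\sum_{\tilde y}e^{-c|\tilde y-\tilde x|^2/2}.$$

The last sum is bounded, so folding preserves (4) up to the constants.

In the critical example, sizes $k\ge3$ contribute $O(mb^3)=o(1)$ to $\Delta$. The reflection formula for the heat kernel gives $b^2r_2(x,x+\sqrt b\,y)\to g(y)$ for interior $x$ and $y\ne0$. Both sides are probability densities in $(x,y)$, so Scheffé's lemma, (2) and (3) yield (5).

Finally, $g(y)\sim1/(\pi^2|y|^2)$ at the origin, and $\varphi(w)\sim w/8$ as $w\to0$. For any fixed $A$, the regions $|y|\le Aa^{-1/2}$ and $|y|\ge1/A$ contribute $O_A(1)$ to (5). Therefore

$$\Delta(a)\sim\frac{(n-1)^2}{16}\int_{a^{-1/2}}^1\frac{2\pi^2r^3}{\pi^4r^4}\,dr=\frac{(n-1)^2}{16\pi^2}\log a .\qquad\square$$
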